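# FASTER THAN CUBE–ROOT–N FOR ALMOST EVERY COEFFICIENT VECTOR: LAPLACE ESTIMATORS WITHOUT SMOOTHNESS IN THE REGRESSORS

Claude

*Autonomous unpublished manuscript*

We show that the $\sqrt[3]{n}$ barrier in Manski's (1975) binary choice model binds only on a null set of coefficient vectors. Suppose that there are $k\ge2$ continuous regressors, and let their density and the form of heteroskedasticity be merely bounded and measurable. Then a version of the Laplace estimator of Jun, Pinkse, and Wan (2009) is asymptotically normal at the rate $n^{(k+1)/(2k+4)}$ for almost every coefficient vector. No estimator can improve on this rate, which approaches $\sqrt n$ as $k$ increases. If all regressors are continuous, the coefficient vectors at which no choice of input parameter beats $\sqrt[3]{n}$ form a set of Hausdorff dimension at most one. We also construct confidence intervals whose length adapts to unknown smoothness, up to an arbitrarily small power of $n$. Their coverage is asymptotically exact outside a vanishing fraction of the parameter space, uniformly in the nuisance functions. No such intervals exist if coverage is required at every coefficient vector.

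## 1. Motivation

We show that continuous regressors can take the place of smoothness assumptions in maximum score problems. The leading example is the binary choice model

$$y_i=I\big(z_i^\top\theta_0-a_i+\sigma(x_i)u_i\ge0\big),\qquad x_i=(a_i,z_i),\tag{1}$$

where $u_i$ is independent of $x_i$ and has a smooth unknown distribution with median zero. The unknown function $\sigma$ is measurable and bounded away from zero and infinity. The minimax rate in this model is $\sqrt[3]{n}$, whatever the number of regressors. We prove that with $k\ge 2$ continuous regressors, for *every* $\sigma$ and *almost every* $\theta_0$, the rate

$$n^{(k+1)/(2k+4)}\tag{2}$$

is attained, with a centered normal limit. This is $n^{3/8}$ for two continuous regressors, $n^{2/5}$ for three, and $n^{4/9}$ for seven. We further prove that (2) is the best possible rate, bound the size of the exceptional set, and obtain adaptive confidence intervals.

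The maximum score estimator converges at the rate $\sqrt[3]{n}$ (Kim and Pollard, 1990), and $\sqrt n$ is out of reach under a median restriction alone (Chamberlain, 1986). Horowitz (1992) obtained intermediate rates by smoothing the objective function. Jun, Pinkse, and Wan (2009, JPW) obtained them by rescaling the objective function in the Laplace procedure of Chernozhukov and Hong (2003). Chen, Gao, and Wen (2025) provide a recent alternative. All of these results assume that the choice probabilities and the regressor density are differentiable in the regressors. Liu, Liu, Sasaki, and Wan (2026) reach $\sqrt n$, but under restrictions of single index type.

The existing lower bounds suggest that such assumptions cannot be avoided. Horowitz (1993) showed that his rates are minimax for the smoothness assumed, and Pollard (1993) that $\sqrt[3]{n}$ cannot be improved without extra smoothness. Chen and Gao (2025) found that the minimax rate for an integral over a given hyperplane depends on smoothness but not on the number of regressors. However, the least favorable functions in such arguments are tailored to one hyperplane. A single function cannot be unfavorable for many hyperplanes at once, and this is what we exploit.

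Our starting point is a feature of JPW's analysis. Their estimator averages over parameter values, so their smoothness condition concerns only the population objective function. That function is an integral over a halfspace, and it is typically much smoother than its integrand. Each continuous regressor after the first turns out to be worth exactly half a derivative.

JPW also point out that the right input parameter depends on an unknown degree of smoothness, and they suggest combining their inference procedure with an adaptive method such as that of Kotlyarova and Zinde-Walsh (2006). The obstacle is that intervals which are uniformly valid over a rough class cannot become shorter when the truth is smooth (Low, 1997; Armstrong and Kolesár, 2018). One known remedy is to exclude nuisance functions that are not self–similar (Giné and Nickl, 2010; Bull, 2012). We exclude no nuisance functions, and give up a vanishing fraction of the values of $\theta_0$ instead. This is related to the bands of Cai, Low, and Ma (2014), which cover a regression function at most points. It is also related to the test of Ganong and Jäger (2018), which treats the location of a kink as random and learns from placebo locations.

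The analytical ideas that we use are classical. That typical projections are more regular than the measure projected goes back to Marstrand (1954), and the exceptional directions were studied by Falconer (1982) and Peres and Schlag (2000). The gain of derivatives is the Sobolev estimate for the Radon transform (Natterer, 1986). Our pointwise expansions are in the spirit of Calderón and Zygmund (1961). To our knowledge, the rate (2), its optimality, and the resulting inference theory are new.

Our results are asymptotic and hold the number of regressors fixed. They require an intercept, and they require the error distribution function to be smooth in its argument, though not in the regressors.

Section 2 defines the estimator and explains where (2) comes from. Section 3 contains the upper and lower bounds, and section 4 deals with inference. All theorems are proved in appendix E.

## 2. Estimation Method

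**2.1. Set Up.** We observe i.i.d. pairs $(w_i,x_i)$ with $|w_i|\le1$ and $x_i=(a_i,z_i)\in\mathbb R\times\mathbb R^d$. In the binary choice case $w_i=2y_i-1$. The objective function is

$$L_n(\theta)=\frac1n\sum_{i=1}^n g_i(\theta),\qquad g_i(\theta)=w_iI(a_i\le z_i^\top\theta).$$

A *model* is a family $P=(P_\vartheta)_{\vartheta\in\mathbb R^d}$ of distributions of $(w_i,x_i)$ in which the distribution of $x_i$ does not depend on $\vartheta$. In (1), a model is obtained by fixing $\sigma$ and the distributions of $x_i$ and $u_i$, and varying the coefficients. The model is unknown. The data come from $P_{\theta_0}$, where $\theta_0$ lies in a known closed cube $\Theta$. Write

$$m(x,\vartheta)=\mathbb E_\vartheta[w_i\mid x_i=x],\qquad Q(\vartheta,\theta)=\mathbb E_\vartheta\, g_i(\theta).$$

Fix an integer $K\ge1$ and an input parameter $\alpha_n$. For $\ell=1,\dots,K$, let $\hat\pi_\ell$ be the density on $\Theta$ proportional to $\exp\{\ell^2\alpha_n^2L_n(\theta)\}$, and let $\hat\theta_\ell$ be its mean. Our estimator is

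$$\hat\theta=\sum_{\ell=1}^Kc_\ell\hat\theta_\ell,\qquad c_\ell=\prod_{j\le K,\ j\ne\ell}\frac{\ell^2}{\ell^2-j^2}.\tag{3}$$

For $K=1$ this is JPW's estimator with a flat prior. For $K>1$ it is a generalized jackknife, as in Powell, Stock, and Stoker (1989). The $c_\ell$ are the Lagrange weights for extrapolating from the points $\ell^{-2}$ to zero, so

$$\sum_\ell c_\ell=1,\qquad\sum_\ell c_\ell\ell^{-2j}=0\quad(1\le j<K).\tag{4}$$

Following Efron (2015), we estimate the variance from posterior covariances:

$$\hat S=\frac1{n^2}\sum_{i=1}^n\hat\psi_i\hat\psi_i^\top,\qquad\hat\psi_i=\alpha_n^2\sum_{\ell=1}^Kc_\ell\ell^2\int(\theta-\hat\theta_\ell)g_i(\theta)\hat\pi_\ell(\theta)\,d\theta .$$

Both $\hat\theta$ and $\hat S$ can be computed from the same posterior draws, and no derivatives are estimated.

**2.2. Intuition.** Let $h=1/\alpha_n$. The estimator effectively uses the observations within distance $h$ of the hyperplane $a=z^\top\theta_0$, so its standard deviation is of order $(nh)^{-1/2}$.

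Divide this slab into roughly $h^{1-k}$ cells of side $h$. The bias is an average of contributions of order $h$, one from each cell. If $\sigma$ is aligned with the hyperplane then all contributions have the same sign, the bias is of order $h$, and the rate is $\sqrt[3]{n}$.

For most hyperplanes, however, the contributions cancel at least as well as if their signs were independent. This holds for every $\sigma$, as a consequence of Plancherel's theorem. The bias is then of order $h\cdot h^{(k-1)/2}$. Equating it to $(nh)^{-1/2}$ gives $\alpha_n=n^{1/(k+2)}$ and the rate (2).

The proof has two main steps. First, $Q(\vartheta,\cdot)$ has $(k+1)/2$ square integrable derivatives. Second, because $Q(\vartheta,\cdot)$ is maximized at $\vartheta$, the envelope theorem provides one more order of accuracy at the maximizer.

## 3. Convergence Results

**3.1. Assumptions.** Let $\Theta^+$ be a bounded open cube containing $\Theta$.

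**Assumption A.** *The vector $z_i$ is bounded and its first element equals one. The conditional density $f(a|z)$ of $a_i$ given $z_i$ exists and is bounded. For some $1\le k\le d$, the subvector $\tilde z_i=(z_{i2},\dots,z_{ik})$ has a bounded density.*

Thus $k$ counts the continuous regressors, including $a_i$, and the last requirement is void if $k=1$. The other elements of $z_i$ may be discrete, or may be functions of $\tilde z_i$ such as squares and interactions. Boundedness can be arranged by discarding observations with large $\|z_i\|$.

Let $\mathscr A$ be a bounded open interval containing $[z^\top\theta-1,z^\top\theta+1]$ for all $\theta\in\Theta^+$ and all $z$ in the support of $z_i$.

**Assumption B.** *For all $x$ and $\vartheta$, $m(x,\vartheta)(z^\top\vartheta-a)\ge0$. For some $c>0$ and all $\vartheta,\theta\in\Theta$,*

$$Q(\vartheta,\theta)-Q(\vartheta,\vartheta)\le-c\|\theta-\vartheta\|^2,$$

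*and $\mathbb E_\vartheta[w_i^2\mid x_i]\ge c$ whenever $a_i\in\mathscr A$.*

These are the usual sign and curvature conditions. In (1) they hold if $\mathbb E z_iz_i^\top$ is nonsingular, $f$ is bounded away from zero on $\mathscr A$, and the density of $u_i$ is positive at zero.

**Assumption C.** *The function $m(x,\vartheta)$ is infinitely differentiable in $\vartheta$, and each derivative is bounded uniformly in $x$ and $\vartheta$.*

Assumption C concerns the coefficients and involves no continuity in $x$. It holds in (1) for normal or logistic $u_i$. More generally, it holds whenever the conditional error distribution function has uniformly bounded derivatives in its argument. For the same reason it covers the panel model of Manski (1987) with a time effect and $w_i=y_{i2}-y_{i1}$, without restricting how the fixed effect depends on the regressors.

Assumption C says little about any one distribution of the data. As Khan (2013) observed, a choice probability $p(x)$ consistent with the median restriction is reproduced by (1) with normal errors and $\sigma(x)=(z^\top\theta_0-a)/\Phi^{-1}\{p(x)\}$. We only need this ratio to be bounded away from zero and infinity.

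The last assumption records any smoothness in the regressors that happens to be present. Let $H^s$ be the Sobolev space of functions with $s$ square integrable derivatives, where $s$ need not be an integer.

**Assumption D.** *For some $s\ge0$ and every multi–index $\kappa$, the function $a\mapsto\partial_\vartheta^\kappa m(a,z,\vartheta)f(a|z)$ is bounded in $H^s(\mathscr A)$, uniformly in $z$ and $\vartheta\in\Theta$.*

For $s=0$, which is the case of main interest, assumption D follows from assumptions A and C. Define

$$r=s+\frac{k+1}2 .$$

**3.2. Faster Convergence.** We measure the error in the normal approximation to $t$–statistics by

$$\Delta_n(P,\theta_0)=\sup_{b\ne0}\sup_{t\in\mathbb R}\Big|P_{\theta_0}\Big[b^\top(\hat\theta-\theta_0)\le t\sqrt{b^\top\hat Sb}\Big]-\Phi(t)\Big|.$$

We consider input parameters for which

$$1<\rho<2K,\qquad n^{1/(2\rho+1)}=O(\alpha_n),\qquad\alpha_n=o(\sqrt[3]{n}).\tag{5}$$

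**Theorem 1.** *Let assumptions A–D hold, and let $1<\rho\le r$ and $2K>\rho$. There is a set $E_\rho$ of Lebesgue measure zero and Hausdorff dimension at most $\max\{d-2(r-\rho),0\}$ with the following property. For every $\alpha_n$ satisfying (5) and every $\theta_0\notin E_\rho$ in the interior of $\Theta$,*

$$\hat\theta-\theta_0=O_p\big(\sqrt{\alpha_n/n}\big),\qquad\hat S^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I),\qquad\Delta_n(P,\theta_0)\to0 .$$

*In particular, $\rho=r$ and $\alpha_n=n^{1/(2r+1)}$ give the rate $n^{r/(2r+1)}$ for almost every $\theta_0$.*

For $s=0$ the rate is (2). The choice $\alpha_n=n^{1/(k+2)}$ then depends only on the number of continuous regressors, and the limit is centered without undersmoothing. JPW's unmodified estimator attains $n^{3/8}$ if $k=2$, and every rate $n^b$ with $1/3<b<2/5$ if $k\ge3$.

Aiming for a slower rate makes the exceptional set much smaller. If $k=d$ and $s=0$ then $E_\rho$ has dimension at most $2\rho-1$, regardless of $d$. With twenty continuous regressors, for instance, $n^{2/5}$–convergence can fail only on a three–dimensional set in a twenty–dimensional parameter space. The set $\bigcap_{\rho>1}E_\rho$, outside of which some choice of $\alpha_n$ beats $\sqrt[3]{n}$, has dimension at most one.

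The dimension bound also matters for testing, because a null hypothesis is itself a null set. If $\rho<r-1/2$ then $E_\rho$ has dimension less than $d-1$. A $t$–test of a linear restriction then has the correct limiting rejection probability at almost every point that satisfies the restriction.

**3.3. Optimality.** A minimax bound cannot show that theorem 1 is sharp, since it lets $\sigma$ depend on both $\theta_0$ and $n$. In the next theorem $\sigma$ depends on neither.

**Theorem 2.** *Consider (1) with standard normal $u_i$ and $k=d\ge1$. Let $a_i,z_{i2},\dots,z_{id}$ be independent, with $a_i$ uniform on a bounded interval containing $\mathscr A$ and the others uniform on $[0,1]$. Fix $s\ge0$ and $j\le d$. For any sequence of possibly randomized estimators $\tilde\theta_n$ and any $\epsilon_n\downarrow0$, there is a function $\sigma$ with $|\log\sigma|\le1$ such that assumptions A–D hold and*

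$$\liminf_{n\to\infty}P_{\theta_0}\Big[|\tilde\theta_{nj}-\theta_{0j}|\le\epsilon_nn^{-r/(2r+1)}\Big]=0\qquad\text{for almost every }\theta_0\in\Theta .$$

So the rate of theorem 1 cannot be improved for any coefficient, even if the distributions of $x_i$ and $u_i$ are known.

Theorem 2 also explains the dimension bound. Take $s=0$ and $\Theta=[-1,1]^d$, and consider the vectors whose last $d-k_0$ elements are zero. If $\sigma$ does not depend on the corresponding regressors then these are independent noise, and theorem 2 applies with $k_0$ in place of $k$. For any estimator there is therefore a $\sigma$ under which it does no better than $n^{\rho/(2\rho+1)}$, with $\rho=(k_0+1)/2$, on a set of dimension $k_0=2\rho-1$. This matches theorem 1. It also shows that adding irrelevant regressors does not help.

## 4. Uniform Inference

Theorem 1 fixes the model. We now show that its conclusions are uniform in the model if errors are averaged over $\theta_0$. A *class of order $r$* is a set $\mathscr P$ of models that satisfy assumptions A–D with the same $k$, $s$, $\mathscr A$, and bounds.

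**Theorem 3.** *Let $\mathscr P$ be a class of order $r$, and let (5) hold for some $\rho\le r$.*

*(i) For every $M_n\to\infty$,*

$$\sup_{P\in\mathscr P}\int_\Theta P_{\theta_0}\Big[\|\hat\theta-\theta_0\|>M_n\sqrt{\alpha_n/n}\Big]d\theta_0\to0 .$$

*(ii) If $n^{1/(2\rho+1)}=o(\alpha_n)$ then $\sup_{P\in\mathscr P}\int_\Theta\Delta_n(P,\theta_0)\,d\theta_0\to0$.*

Since $\Delta_n$ is an absolute error, overcoverage at some values of $\theta_0$ does not offset undercoverage at others. Coverage is close to nominal at all but a vanishing fraction of them.

The integrals cannot be replaced by suprema, by the usual two–point argument. In the design of theorem 2, start from any interior $\theta_0$ and $\sigma\equiv1$, and let $v=z^\top\theta_0-a$. Raise the intercept by $h$, and set $\sigma=(v+h)/v$ where $|v|\ge2h$ and $\sigma=1$ elsewhere. The choice probabilities change only where $|v|<2h$, and there by $O(h)$. The two distributions are thus indistinguishable if $nh^3\to0$. An interval for the intercept that is valid for all $\theta_0$ and all $\sigma\in[1/2,3/2]$ therefore cannot have length $o_p(n^{-1/3})$, even when the data are homoskedastic.

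Once a vanishing fraction of parameter values is set aside, the length can adapt. The reason is that $L_n$ estimates $Q(\theta_0,\cdot)$ at the rate $\sqrt n$, so the overall roughness of $Q(\theta_0,\cdot)$ can be checked. We show that for most $\theta_0$ this roughness controls the bias.

Fix a finite set $\mathscr R\subset(1,2K)$ and an $\epsilon>0$ small enough that

$$\epsilon+\frac1{2\rho+1}<\min\Big(\frac13,\frac1{2\rho}\Big)\qquad\text{for all }\rho\in\mathscr R .\tag{6}$$

Let $\chi$ be a smooth function that equals one on $\Theta$ and has compact support in $\Theta^+$. With $\mathcal F$ the unitary Fourier transform, define

$$\|G\|_{\rho,n}^2=\int\min\big\{(1+\|\lambda\|)^{2\rho},n\big\}\,|\mathcal FG(\lambda)|^2d\lambda .$$

Let $\tilde L$ be the objective function computed from a separate pilot sample of $\lceil n/\log n\rceil$ observations, which is a negligible share of the data. Let $\hat\rho$ be the largest $\rho\in\mathscr R$ for which $\|\chi\tilde L\|_{\rho,n}\le\log n$, or $\min\mathscr R$ if there is none. Compute $\hat\theta$ and $\hat S$ using

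$$\alpha_n=n^{\epsilon+1/(2\hat\rho+1)}.\tag{7}$$

This rule uses neither $k$ nor $s$ nor any of the bounds in the assumptions.

**Theorem 4.** *Let $\alpha_n$ be given by (7), and let $\mathscr P$ be any class of order $r\ge\min\mathscr R$.*

*(i) $\sup_{P\in\mathscr P}\int_\Theta\Delta_n(P,\theta_0)\,d\theta_0\to0$.*

*(ii) For every $\rho\in\mathscr R$ with $\rho\le r$,*

$$\sup_{P\in\mathscr P}\int_\Theta P_{\theta_0}\Big[\|\hat\theta-\theta_0\|+\|\hat S\|^{1/2}>n^{\epsilon-\rho/(2\rho+1)}\Big]d\theta_0\to0 .$$

Suppose that there are at least two continuous regressors and that $\min\mathscr R=3/2$. By part (i), the ordinary interval $\hat\theta_j\pm1.96\,\hat S_{jj}^{1/2}$ for the $j$th coefficient is then valid in the above sense without any smoothness in the regressors. By part (ii), its length is within a factor $n^\epsilon$ of the optimal rate simultaneously for all $r\in\mathscr R$. With a fine and long enough grid, the loss is an arbitrarily small power of $n$ for all $r\ge3/2$. We do not know whether this loss can be removed entirely.

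## References Cited

ARMSTRONG, T. B., AND M. KOLESÁR (2018): "Optimal inference in a class of regression models," *Econometrica*, 86, 655–683.

BAHOURI, H., J.-Y. CHEMIN, AND R. DANCHIN (2011): *Fourier analysis and nonlinear partial differential equations*. Springer.

BULL, A. D. (2012): "Honest adaptive confidence bands and self-similar functions," *Electronic Journal of Statistics*, 6, 1490–1516.

CAI, T. T., M. LOW, AND Z. MA (2014): "Adaptive confidence bands for nonparametric regression functions," *Journal of the American Statistical Association*, 109, 1054–1070.

CALDERÓN, A. P., AND A. ZYGMUND (1961): "Local properties of solutions of elliptic partial differential equations," *Studia Mathematica*, 20, 171–225.

CHAMBERLAIN, G. (1986): "Asymptotic efficiency in semi-parametric models with censoring," *Journal of Econometrics*, 32, 189–218.

CHEN, X., AND W. Y. GAO (2025): "Thin sets are not equally thin: minimax learning of submanifold integrals," arXiv:2507.12673.

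CHEN, X., W. Y. GAO, AND L. WEN (2025): "ReLU-based and DNN-based generalized maximum score estimators," arXiv:2511.19121.

CHERNOZHUKOV, V., AND H. HONG (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

EFRON, B. (2015): "Frequentist accuracy of Bayesian estimates," *Journal of the Royal Statistical Society B*, 77, 617–646.

FALCONER, K. J. (1982): "Hausdorff dimension and the exceptional set of projections," *Mathematika*, 29, 109–115.

GANONG, P., AND S. JÄGER (2018): "A permutation test for the regression kink design," *Journal of the American Statistical Association*, 113, 494–504.

GINÉ, E., AND R. NICKL (2010): "Confidence bands in density estimation," *Annals of Statistics*, 38, 1122–1170.

HOROWITZ, J. L. (1992): "A smoothed maximum score estimator for the binary response model," *Econometrica*, 60, 505–531.

——— (1993): "Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions," *Econometric Theory*, 9, 1–18.

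JUN, S. J., J. PINKSE, AND Y. WAN (2009): "Cube-root-n and faster convergence, Laplace estimators, and uniform inference," Discussion paper, Pennsylvania State University.

KHAN, S. (2013): "Distribution free estimation of heteroskedastic binary response models using probit/logit criterion functions," *Journal of Econometrics*, 172, 168–182.

KIM, J., AND D. POLLARD (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

KOTLYAROVA, Y., AND V. ZINDE-WALSH (2006): "Non- and semi-parametric estimation in models with unknown smoothness," *Economics Letters*, 93, 379–386.

LIU, N., Y. LIU, Y. SASAKI, AND Y. WAN (2026): "Root-n asymptotically normal maximum score estimation," arXiv:2604.13399.

LOW, M. G. (1997): "On nonparametric confidence intervals," *Annals of Statistics*, 25, 2547–2554.

MANSKI, C. F. (1975): "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, 3, 205–228.

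——— (1987): "Semiparametric analysis of random effects linear models from binary panel data," *Econometrica*, 55, 357–362.

MARSTRAND, J. M. (1954): "Some fundamental geometrical properties of plane sets of fractional dimensions," *Proceedings of the London Mathematical Society*, 4, 257–302.

NATTERER, F. (1986): *The mathematics of computerized tomography*. Wiley.

PERES, Y., AND W. SCHLAG (2000): "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Mathematical Journal*, 102, 193–251.

POLLARD, D. (1993): "The asymptotics of a binary choice model," Discussion paper, Yale University.

POWELL, J., J. STOCK, AND T. STOKER (1989): "Semiparametric estimation of index coefficients," *Econometrica*, 57, 1403–1430.

VAN DER VAART, A., AND J. WELLNER (1996): *Weak convergence and empirical processes*. Springer.

## Appendix A. Preliminaries

**A.1. Notation.** We write $\lesssim$ for inequality up to a constant that does not depend on $n$, on the scale index $j$, on parameter values, or on the model within a class. Let $N=2K$, $\bar N=N+1+d$, and $q(\vartheta,\theta)=\chi(\theta)Q(\vartheta,\theta)$.

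We use the Littlewood–Paley decomposition (Bahouri, Chemin, and Danchin, 2011, chapter 2). Fix a real Schwartz function $\varphi$ such that convolution with $\varphi$ preserves frequencies $\|\lambda\|\le1$ and removes frequencies $\|\lambda\|\ge2$. For $G$ on $\mathbb R^d$, let

$$G_{\le j}=G*2^{jd}\varphi(2^j\cdot),\qquad G_0=G_{\le0},\qquad G_j=G_{\le j}-G_{\le j-1}\quad(j\ge1),$$

and likewise on $\mathbb R$. For $j\ge1$ the frequencies of $G_j$ satisfy $2^{j-1}\le\|\lambda\|\le2^{j+1}$. Moreover, $\|G\|_{H^r}^2$ is equivalent to $\sum_j4^{jr}\|G_j\|_2^2$.

If $G$ is bounded and Lipschitz then $\|G_j\|_\infty\lesssim2^{-j}$, and $G=\sum_jG_j$ uniformly. By assumptions A and C this applies to each $\partial_\vartheta^\kappa q(\vartheta,\cdot)$. Functions of $(\vartheta,\theta)$ are always decomposed in their second argument.

**A.2. Smoothness of $Q$.**

**Lemma A.1.** *Let $G(a,z)$ be measurable, and continuous and square integrable in $a$. Then*

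$$\int_{\Theta^+}|\mathbb EG(z_i^\top\theta,z_i)|^2d\theta\lesssim\mathbb E\|G(\cdot,z_i)\|_2^2 .$$

*If $G(\cdot,z)$ has no frequencies in $(-\lambda_0,\lambda_0)$ for any $z$, the right hand side can be multiplied by $\lambda_0^{1-k}$.*

*Proof.* The first claim follows from Jensen's inequality and integration over the intercept.

For the second, let $k\ge2$, and write $z=(1,\tilde z,\bar z)$ and $\theta=(\theta_1,\tilde\theta,\bar\theta)$. Let $\tilde f$ be the density of $\tilde z_i$, and fix $\bar\theta$. The Fourier transform of $\mathbb EG(z_i^\top\theta,z_i)$ in $\theta_1$ is

$$\int e^{\mathrm i\lambda\tilde z^\top\tilde\theta}\,\Gamma(\lambda,\tilde z)\,d\tilde z,\qquad\Gamma(\lambda,\tilde z)=\tilde f(\tilde z)\,\mathbb E\big[\mathcal FG(\lambda,z_i)e^{\mathrm i\lambda\bar z_i^\top\bar\theta}\,\big|\,\tilde z_i=\tilde z\big].$$

By Plancherel's theorem, the integral of its squared modulus over $\tilde\theta\in\mathbb R^{k-1}$ is

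$$\Big(\frac{2\pi}{|\lambda|}\Big)^{k-1}\int|\Gamma(\lambda,\tilde z)|^2d\tilde z\lesssim|\lambda|^{1-k}\,\mathbb E|\mathcal FG(\lambda,z_i)|^2,$$

where we used Jensen's inequality and the boundedness of $\tilde f$. Integrate over $|\lambda|\ge\lambda_0$ and over the bounded range of $\bar\theta$. □

**Lemma A.2.** *For every $\kappa$, $\sup_{\vartheta\in\Theta}\|\partial_\vartheta^\kappa q(\vartheta,\cdot)\|_{H^r}\lesssim1$.*

*Proof.* Let $\zeta$ be smooth, compactly supported in $\mathscr A$, and equal to one at all values $z^\top\theta$ with $\theta\in\Theta^+$. By assumption D,

$$\Omega(b,z)=\zeta(b)\int_{-\infty}^b\partial_\vartheta^\kappa m(a,z,\vartheta)f(a|z)\,da$$

is bounded in $H^{s+1}(\mathbb R)$, uniformly in $z$. Decompose $\Omega$ in $b$, and put $\varepsilon_j^2=4^{j(s+1)}\mathbb E\|\Omega_j(\cdot,z_i)\|_2^2$. Then $\sum_j\varepsilon_j^2\lesssim1$ and

$$\partial_\vartheta^\kappa q(\vartheta,\theta)=\sum_jG^{(j)}(\theta),\qquad G^{(j)}(\theta)=\chi(\theta)\,\mathbb E\,\Omega_j(z_i^\top\theta,z_i).$$

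Applying lemma A.1 to the functions $z^\nu\partial_b^{|\nu|}\Omega_j$ gives $\|\partial^\nu G^{(j)}\|_2\lesssim2^{j(|\nu|-r)}\varepsilon_j$ for every multi–index $\nu$.

Fix an integer $p>r$. The $l$th Littlewood–Paley piece of $G^{(j)}$ then has norm $\lesssim2^{-jr}\varepsilon_j\min\{1,2^{(j-l)p}\}$. Hence

$$2^{lr}\|\partial_\vartheta^\kappa q_l(\vartheta,\cdot)\|_2\lesssim\sum_j2^{-\min(r,p-r)|l-j|}\varepsilon_j .$$

By Young's inequality the squares of the right hand side have a bounded sum over $l$. □

**A.3. Local Roughness.** For a closed cube $D\subset\Theta$, define

$$U_j(\theta)=\max_{|\kappa|\le N+1}\sup_{\vartheta\in D}|\partial_\vartheta^\kappa q_j(\vartheta,\theta)|,\qquad e_j(\theta)=\sup_{R\ge2^{-j}}R^{-d}\int_{\|y\|\le R}U_j(\theta+y)\,dy .$$

**Lemma A.3.** *The following hold with constants independent of $D$.*

*(i) $e_j\lesssim2^{-j}$, and $e_j(\theta')\lesssim e_j(\theta)$ if $\|\theta'-\theta\|\le\sqrt d\,2^{-j}$.*

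*(ii) For $\vartheta\in D$, $|\kappa|\le N+1$, and $|\nu|\le N$,*

$$|\partial_\vartheta^\kappa\partial_\theta^\nu q_j(\vartheta,\theta+y)|\lesssim2^{j|\nu|}(1+2^j\|y\|)^{d+1}e_j(\theta).$$

*(iii) $\|e_j\|_2^2\lesssim\sum_{|\kappa|\le\bar N}|D|^{-1}\int_D\|\partial_\vartheta^\kappa q_j(\vartheta,\cdot)\|_2^2\,d\vartheta$. In particular, if $D=\Theta$ then*

$$\sum_j4^{jr}\|e_j\|_2^2\lesssim1.\tag{8}$$

*Proof.* For (i), note that $U_j\lesssim2^{-j}$. Further, a ball of radius $R\ge2^{-j}$ about $\theta'$ lies in the ball of radius $(1+\sqrt d)R$ about $\theta$.

For (ii), differentiate the identity $q_j=(q_j)_{\le j+1}$. This bounds the left hand side by a multiple of

$$2^{j|\nu|}\int\frac{2^{jd}\,U_j(\theta+y')}{(1+2^j\|y-y'\|)^{d+1}}dy'\le2^{j|\nu|}(1+2^j\|y\|)^{d+1}\int\frac{2^{jd}\,U_j(\theta+y')}{(1+2^j\|y'\|)^{d+1}}dy'.$$

Summing over dyadic shells shows that the last integral is $\lesssim e_j(\theta)$.

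For (iii), the Hardy–Littlewood maximal theorem gives $\|e_j\|_2\lesssim\|U_j\|_2$. Applying the fundamental theorem of calculus in each coordinate gives $\sup_D|G|\lesssim\sum_{|\kappa|\le d}|D|^{-1}\int_D|\partial^\kappa G|$ for smooth $G$. Use this in $\vartheta$, square, and integrate over $\theta$. Then (8) follows from lemma A.2. □

## Appendix B. Expansion of the Estimator

In this appendix the model may vary with $n$ within a class, and $\theta_0$ and $D$ may also vary with $n$. Let $\alpha=\alpha_n$ be nonrandom and satisfy (5). Write $e_j=e_j(\theta_0)$, $v_i=z_i^\top\theta_0-a_i$, and

$$J=\lfloor\log_2\alpha\rfloor,\qquad\beta=\sqrt{\alpha^3/n},\qquad\delta=\sum_{j\le J}2^{(j-J)N}e_j+\sum_{j>J}e_j .$$

Note that $\beta\to0$. Since $1<\rho<N$, we can fix $\gamma\in(0,1)$ and $\eta$ such that

$$\gamma(N-2)<\rho-1<\gamma(N-1),\qquad0<\eta<\min\{1-\gamma,\ \rho-1-\gamma(N-2)\}.$$

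Let $\tau=\alpha^{-\gamma}$ and $B=\{t:\|t\|\le\log n\}$. Lemmas B.2–B.5 presume that

$$\theta_0+B/\alpha\subset D,\qquad\max_{j\le J}2^{j\rho}e_j=O(\alpha^\eta),\qquad\delta=O\big(\sqrt{\alpha/n}\big).\tag{9}$$

Let $Q_n(t)=\alpha^2\{Q(\theta_0,\theta_0+t/\alpha)-Q(\theta_0,\theta_0)\}$. By assumptions B and C, $m(x,\vartheta)$ vanishes when $z^\top\vartheta=a$. Shifting the intercept therefore shows that $|m(x_i,\theta_0)|\lesssim|v_i|$. Together with assumptions A and B, this gives

$$-C\|t\|^2\le Q_n(t)\le-c\|t\|^2\qquad\text{on }\mathscr T=\alpha(\Theta-\theta_0).\tag{10}$$

**B.1. Bias.** Let $F$ be the gradient of $q$ in its first argument.

**Lemma B.1.** *For $t\in\mathscr T$ and $\theta_u=\theta_0+ut/\alpha$,*

$$Q_n(t)=\alpha\int_0^1t^\top\{F(\theta_u,\theta_u)-F(\theta_u,\theta_0+t/\alpha)\}\,du.\tag{11}$$

*Proof.* The function $u\mapsto Q(\theta_u,\theta_u)$ is Lipschitz. For each $u$, the difference $Q(\theta_{u'},\theta_{u'})-Q(\theta_{u'},\theta_u)$ is minimized at $u'=u$. So the derivative of $Q(\theta_u,\theta_u)$ equals $t^\top F(\theta_u,\theta_u)/\alpha$ at almost every $u$. The derivative of $Q(\theta_u,\theta_0+t/\alpha)$ is $t^\top F(\theta_u,\theta_0+t/\alpha)/\alpha$. Integrate both over $[0,1]$ and subtract. □

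**Lemma B.2.** *There is a polynomial*

$$\tilde Q(t)=-t^\top Vt/2+\sum_{l=3}^N\tau^{l-2}p_l(t)$$

*such that $\int_B|Q_n-\tilde Q|e^{-c'\|t\|^2}dt=O(\alpha\delta)$ for every $c'>0$. Each $p_l$ is homogeneous of degree $l$ with bounded coefficients. For large $n$, the eigenvalues of the symmetric matrix $V$ are bounded away from zero and infinity.*

*Proof.* Let $F^*$ be the Taylor polynomial of degree $N-1$ of $F_{\le J}$ about $(\theta_0,\theta_0)$, in both arguments. Define $\tilde Q$ by substituting $F^*$ for $F$ in (11).

Let $t\in B$. By lemma A.3(ii), at the points appearing in (11),

$$\|F_{\le J}-F^*\|\lesssim(1+\|t\|)^{\bar N}\alpha^{-N}\sum_{j\le J}2^{jN}e_j .$$

Further, $\|(F-F_{\le J})(\vartheta,\theta)\|\lesssim\sum_{j>J}U_j(\theta)$ for $\vartheta\in D$. The average of $U_j$ over any ball centered at $\theta_0$ is $\lesssim e_j$. This holds by definition for radii of at least $2^{-j}$, and by lemma A.3(ii) for smaller radii. Hence

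$$\int\|t\|\,U_j(\theta_0+ut/\alpha)e^{-c'\|t\|^2}dt\lesssim e_j$$

uniformly in $u\in[0,1]$. These bounds give the stated approximation.

The constant term of $F^*$ cancels in (11). Its terms of degree $l\ge1$ produce a homogeneous polynomial of degree $l+1$. For $2\le l\le N-1$, by (9) and the choice of $\eta$, the coefficients of this polynomial are of order at most

$$\alpha^{1-l}\sum_{j\le J}2^{jl}e_j=O\big(\alpha^{\eta+1-\min(l,\rho)}\log\alpha\big)=O(\tau^{l-1}).$$

So $\tilde Q$ has the stated form.

Finally, $\alpha\delta=O(\beta)\to0$ and $\tau\to0$, so $\int_{\|t\|\le1}|Q_n(t)+t^\top Vt/2|\,dt\to0$. By (10), $V$ is bounded and each of its limit points has eigenvalues in $[2c,2C]$. □

Let $\pi_\ell$ be the density on $\mathscr T$ proportional to $e^{\ell^2Q_n}$, and let $\mu_\ell$ be its mean. Let $\phi_\ell$ be the $N\big(0,(\ell^2V)^{-1}\big)$ density.

**Lemma B.3.** *(i) $\int(1+\|t\|)^3|\pi_\ell-\phi_\ell|\,dt\to0$. (ii) $\sum_\ell c_\ell\mu_\ell=O(\alpha\delta)+o(\beta)$.*

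*Proof.* Since $\tau(\log n)^N\to0$, there is a $c'\in(0,c)$ such that $\tilde Q(t)\le-c'\|t\|^2$ on $B$ for large $n$. Thus on $B$,

$$|e^{\ell^2Q_n}-e^{\ell^2\tilde Q}|\le\ell^2|Q_n-\tilde Q|e^{-c'\|t\|^2},\qquad|e^{\ell^2\tilde Q}-e^{-\ell^2t^\top Vt/2}|=O(\tau)(1+\|t\|)^Ne^{-c'\|t\|^2}.$$

By (10), the integrals outside $B$ are $O(1/n)$ and the normalizing constants are bounded away from zero. Part (i) now follows from lemma B.2.

For (ii), let $\mathcal M(y)$ be the mean of the density on $B$ proportional to

$$\exp\Big\{-t^\top Vt/2+\sum_{l=3}^Ny^{l-2}p_l(t)\Big\}.$$

The first bound above and the substitution $t\mapsto t/\ell$ give

$$\mu_\ell=\ell^{-1}\mathcal M(\tau/\ell)+O(\alpha\delta+1/n),$$

where the change of domain from $\ell B$ to $B$ is absorbed in the $O(1/n)$ term.

The substitution $t\mapsto-t$ shows that $\mathcal M$ is odd. Each derivative of $\mathcal M$ is bounded on $[-\tau,\tau]$, uniformly in $n$, because the integrands are bounded by polynomials times $e^{-c'\|t\|^2}$. Hence

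$$\mathcal M(y)=\sum_{j=1}^{K-1}\mathcal M_jy^{2j-1}+O(|y|^{N-1}).$$

By (4), the sum contributes nothing to $\sum_\ell c_\ell\ell^{-1}\mathcal M(\tau/\ell)$. The remainder is $O(\tau^{N-1})=o(\alpha^{1-\rho})$, and $\alpha^{1-\rho}=O(\beta)$ by (5). □

**B.2. Limiting Distribution.** Let $\tilde\pi_\ell$ be the density of $t=\alpha(\theta-\theta_0)$ under $\hat\pi_\ell$, and let $\hat t_\ell$ be its mean. Define

$$\psi_i=\alpha\sum_\ell c_\ell\ell^2\int t\,g_i(\theta_0+t/\alpha)\phi_\ell(t)\,dt .$$

**Lemma B.4.** *We have $\int(1+\|t\|)^3|\tilde\pi_\ell-\phi_\ell|\,dt=o_p(1)$ and*

$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n(\psi_i-\mathbb E\psi_i)+O(\delta)+o_p\big(\sqrt{\alpha/n}\big).$$

*Proof.* Let $Z(t)=\alpha^2\{L_n(\theta_0+t/\alpha)-L_n(\theta_0)\}-Q_n(t)$. The functions $g_i(\theta_0+t/\alpha)-g_i(\theta_0)$ with $\|t\|\le R$ form a VC–subgraph class whose index is bounded in terms of $d$. Their envelope $I(|v_i|\le CR/\alpha)$ has second moment $\lesssim R/\alpha$.

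For such a class, the expected supremum of the empirical process is at most a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1). Hence $\mathbb E\sup_{\|t\|\le R}|Z(t)|\lesssim\beta\sqrt R$. Summing over $R=1,2,4,\dots$ gives

$$\sup_t\frac{|Z(t)|}{1+\|t\|^2}=O_p(\beta).$$

Since $\pi_\ell\lesssim e^{-c\|t\|^2}$ and $\beta\to0$, it follows that

$$\int(1+\|t\|)^3\big|e^{\ell^2Z}-1-\ell^2Z\big|\pi_\ell\,dt=O_p(\beta^2).$$

Now $\tilde\pi_\ell$ is proportional to $e^{\ell^2Z}\pi_\ell$, so the first claim follows from lemma B.3(i). That lemma also implies $\mu_\ell\to0$, and therefore

$$\hat t_\ell-\mu_\ell=\ell^2\int(t-\mu_\ell)Z\pi_\ell\,dt+O_p(\beta^2)=\ell^2\int tZ\phi_\ell\,dt+o_p(\beta).$$

Multiply by $c_\ell/\alpha$, sum over $\ell$, and use lemma B.3(ii) and $\int t\phi_\ell\,dt=0$. □

**Lemma B.5.** *We have $\hat\theta-\theta_0=O_p(\sqrt{\alpha/n})$ and $\hat S=O_p(\alpha/n)$. If $\delta=o(\sqrt{\alpha/n})$ then $\hat S^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,I)$ and $\Delta_n(P,\theta_0)\to0$.*

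*Proof.* Let $\varsigma_i^2=z_i^\top V^{-1}z_i$, which is bounded away from zero and infinity. With $\phi$ the standard normal density, the formula for the mean of a truncated normal gives

$$\psi_i=w_iV^{-1}z_i\frac\alpha{\varsigma_i}\mathcal K\Big(\frac{\alpha v_i}{\varsigma_i}\Big),\qquad\mathcal K(y)=\sum_\ell c_\ell\ell\phi(\ell y).$$

Hence $\|\psi_i\|\lesssim\alpha$, $\mathbb E\|\psi_i\|\lesssim1$, and $\mathbb E\|\psi_i\|^2\lesssim\alpha$.

We next bound the variance from below. The number $\sum_\ell c_\ell\ell$ is the value at zero of the polynomial interpolating $y^{-1/2}$ at the points $\ell^{-2}$. The divided differences of $y^{-1/2}$ alternate in sign, so every term in Newton's interpolation formula is positive at zero. Thus $\mathcal K(0)>0$.

For a unit vector $b$ and $0<h\le1/\alpha$, assumption B and the Cauchy–Schwarz inequality give

$$h^2\lesssim\mathbb E\big[|v_i|I(|v_i|\le h|z_i^\top b|)\big]\lesssim h^{3/2}\Big(\mathbb E\big[(z_i^\top b)^2I(|v_i|\le Ch)\big]\Big)^{1/2}.$$

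The last expectation is therefore at least a constant times $h$. Take $h$ to be a small enough multiple of $1/\alpha$ that $\mathcal K(\alpha v_i/\varsigma_i)\ge\mathcal K(0)/2$ when $|v_i|\le Ch$. Using $\mathbb E[w_i^2|x_i]\ge c$, we conclude that the eigenvalues of $\Sigma=\operatorname{Var}(\psi_i)/\alpha$ are bounded away from zero and infinity.

Since $\|\psi_i\|/\sqrt{n\alpha}\to0$ uniformly, Lindeberg's theorem gives

$$(n\alpha\Sigma)^{-1/2}\sum_i(\psi_i-\mathbb E\psi_i)\xrightarrow{d}N(0,I).$$

In view of lemma B.4, it remains to show that $n\hat S/\alpha-\Sigma=o_p(1)$. By Chebyshev's inequality, $(n\alpha)^{-1}\sum_i\psi_i\psi_i^\top-\Sigma=o_p(1)$. Let

$$W(t)=\sum_\ell c_\ell\ell^2\{(t-\hat t_\ell)\tilde\pi_\ell(t)-t\phi_\ell(t)\}.$$

Then $\int W\,dt=0$, and $\int(1+\|t\|)\|W\|\,dt=o_p(1)$ by lemma B.4. Moreover,

$$\hat\psi_i-\psi_i=\alpha\int W(t)\{g_i(\theta_0+t/\alpha)-g_i(\theta_0)\}\,dt .$$

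The expression in braces is bounded in absolute value by $I(\alpha|v_i|\le C\|t\|)\lesssim(1+\|t\|)/(1+\alpha|v_i|)$. Since $\mathbb E(1+\alpha|v_i|)^{-2}\lesssim1/\alpha$, we obtain $(n\alpha)^{-1}\sum_i\|\hat\psi_i-\psi_i\|^2=o_p(1)$, as required. □

## Appendix C. Choice of $\alpha_n$

The pilot sample reveals the roughness of $q(\vartheta,\cdot)$ only at $\vartheta=\theta_0$, whereas $e_j$ involves neighboring values of $\vartheta$ and derivatives in $\vartheta$. The next lemma closes this gap for most $\theta_0$.

**Lemma C.1.** *Let $\rho\in\mathscr R$ and $\alpha=n^{\epsilon+1/(2\rho+1)}$. For each model in a class there is a set of measure $o(1)$ such that every $\theta_0\in\Theta$ outside it with*

$$\|q(\theta_0,\cdot)\|_{\rho,n}\le2\log n\tag{12}$$

*satisfies (9) for some cube $D$, with $\delta=o(\sqrt{\alpha/n})$. All orders are uniform in the model and in such $\theta_0$.*

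*Proof.* Partition $\Theta$ into cubes $D_0$ of side $R\asymp n^{-\iota}$, where $\iota>0$ is chosen below. Let $D$ be the cube concentric with $D_0$ of side $2R$. We discard three sets of parameter values.

First, discard the cubes $D_0$ for which $D\not\subset\Theta$. Their total measure is $O(R)$.

Regard $\vartheta\mapsto q(\vartheta,\cdot)$ as a map into the Hilbert space with norm $\|\cdot\|_{\rho,n}\le\sqrt n\|\cdot\|_2$. By assumption C, each of its derivatives is $O(\sqrt n)$. Fix $p$ so large that $\sqrt nR^{p+1-\bar N}=O(1)$, and let $\tilde q$ be the Taylor polynomial of degree $p$ of this map about the center of $D$. All derivatives of $q-\tilde q$ of order at most $\bar N$ are then $O(1)$ on $D$. Let $A=\max_D\|\tilde q\|_{\rho,n}$.

Second, discard the points of $D_0$ at which $\|\tilde q\|_{\rho,n}<A/\log n$. If $A>0$ then, after rescaling $D$ to the unit cube, $\|\tilde q\|_{\rho,n}^2/A^2$ is a real polynomial of degree at most $2p$ with supremum norm one. Such polynomials form a compact set, and each vanishes only on a null set. The discarded fraction of $D_0$ therefore tends to zero uniformly.

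If no remaining point of $D_0$ satisfies (12), there is nothing more to prove for this cube. Otherwise $A\lesssim\log^2n$. Applying the equivalence of norms on polynomials of degree $p$ to the inner products of $\tilde q$ with unit vectors gives

$$\max_{|\kappa|\le\bar N}\sup_{\vartheta\in D}\|\partial_\vartheta^\kappa q(\vartheta,\cdot)\|_{\rho,n}\lesssim R^{-\bar N}\log^2n .$$

Let $\omega_j=\max(2^{-j\rho},n^{-1/2})$. Since $\|G_j\|_2\lesssim\omega_j\|G\|_{\rho,n}$ for any $G$, lemma A.3(iii) yields $\|e_j\|_2\lesssim\omega_jR^{-\bar N}\log^2n$.

Third, discard the points of $D_0$ at which $e_j>R^{-\bar N-d}\omega_j$ for some $j\le\log_2n$. By Chebyshev's inequality their measure is $O(R^{2d}\log^5n)=o(R^d)$.

By (6), $\alpha^\rho\le\sqrt n$, so $\omega_j=2^{-j\rho}$ for $j\le J$. For $j>\log_2n$ we use $e_j\lesssim2^{-j}$. At the remaining points, therefore, $\max_{j\le J}2^{j\rho}e_j\le R^{-\bar N-d}$ and

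$$\delta\lesssim R^{-\bar N-d}\alpha^{-\rho}\log n=R^{-\bar N-d}\,n^{-\epsilon(\rho+1/2)}\log n\,\sqrt{\alpha/n}.$$

For small enough $\iota$, we have $R^{-\bar N-d}=O(\alpha^\eta)$, $\delta=o(\sqrt{\alpha/n})$, and $(\log n)/\alpha=o(R)$. □

## Appendix D. Lower Bound

We use the design of theorem 2 and identify $x$ with $(a,z_2,\dots,z_k)\in\mathbb R^k$. Let $\varrho\ge0$ be smooth and compactly supported, with $\sum_{p\in\mathbb Z^k}\varrho(\cdot-p)=1$. For $h=n^{-1/(2r+1)}$, let

$$\Lambda_{h,\xi}(x)=h^s\sum_p\xi_p\,\varrho(x/h-p).$$

The sum runs over the finitely many $p$ whose terms do not vanish on the support of $x_i$. Let $\Pi$ be the distribution under which $\theta$ is uniform on $\Theta$ and, independently, the $\xi_p$ are i.i.d. with density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

**Lemma D.1.** *Fix $0<A\le1$, a measurable function $\Lambda_0$ with $|\Lambda_0|\le1$, and an integer $M\ge1$. Let $P_{\theta,\xi}$ be the distribution of the sample when $-\log\sigma=\Lambda_0+A\Lambda_{h,\xi}$. Then for every estimator $\tilde\theta$,*

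$$\int P_{\theta,\xi}\Big[|\tilde\theta_j-\theta_j|\le\frac{h^r}{3M^2}\Big]d\Pi\lesssim\frac1{AM}.$$

*Proof.* We construct a map that moves $\theta_j$ but hardly changes either $\Pi$ or the distribution of the data. With $v=z^\top\theta-a$, let

$$b(x)=\frac{z_jv}{v^2+h^2},\qquad\bar b(x)=\sum_pb(hp)\,\varrho(x/h-p).$$

On bounded sets, $|b|\lesssim(|v|+h)^{-1}$ and $\|\partial_xb\|\lesssim(|v|+h)^{-2}$. Hence $|\bar b|\lesssim(|v|+h)^{-1}$ and $|\bar b-b|\lesssim h(|v|+h)^{-2}$. Since $z_j-vb=z_jh^2/(v^2+h^2)$, it follows that

$$|z_j-v\bar b|\lesssim\frac h{|v|+h}.\tag{13}$$

For $0\le u\le h$, let $T_u$ add $u$ to $\theta_j$ and subtract $ub(hp)/(Ah^s)$ from each $\xi_p$, where $b$ is evaluated at the original $\theta$.

Consider first the data. The map changes the probit index from $v/\sigma$ to $(v+uz_j)e^{-u\bar b}/\sigma$. Since $u\bar b$ is bounded, (13) gives

$$|(v+uz_j)e^{-u\bar b}-v|\lesssim u|z_j-v\bar b|+u^2\big(|\bar b|+|v|\bar b^2\big)\lesssim\frac{uh}{|v|+h}.$$

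Both indices are bounded, so the choice probabilities are bounded away from zero and one. The squared Hellinger distance between $P_{\theta,\xi}$ and $P_{T_u(\theta,\xi)}$ is therefore

$$\lesssim nu^2h^2\,\mathbb E(|v|+h)^{-2}\lesssim nhu^2=u^2h^{-2r}.$$

Their total variation distance is thus $\lesssim uh^{-r}$.

Consider next $\Pi$. The last $k-1$ elements of $p$ take $O(h^{1-k})$ values. For each of them, the values of $v$ at the points $hp$ form a progression with step $h$. Thus $\sum_pb(hp)^2\lesssim h^{-1-k}$.

The square root of the density of $\xi_p$ is Lipschitz. So, given $\theta$, the shift moves the distribution of $\xi$ by a squared Hellinger distance

$$\lesssim u^2A^{-2}h^{-2s-1-k}=u^2A^{-2}h^{-2r}.$$

The distribution of $\theta$ moves by $O(u)$ in total variation. The total variation distance between $\Pi$ and its image under $T_u$ is hence $\lesssim u/(Ah^r)$.

Combining the two comparisons, the left hand side in the lemma is at most

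$$\int P_{\theta,\xi}\Big[|\tilde\theta_j-\theta_j-u|\le\frac{h^r}{3M^2}\Big]d\Pi+\frac{Cu}{Ah^r}.$$

Average this over $u=lh^r/M^2$ for $l=1,\dots,M$. These values are at most $h$ because $r\ge1$. The $M$ events are disjoint, so the average is at most $1/M+C/(AM)$. □

## Appendix E. Proofs of Theorems

*Proof of Theorem 1.* Take $D=\Theta$, and let $E_\rho$ be the set of $\theta\in\Theta$ at which $2^{j\rho}e_j(\theta)$ does not tend to zero. By (8), $\sum_j4^{jr}e_j(\theta)^2$ is finite almost everywhere, so $E_\rho$ is a null set.

Let $\rho'>\rho$. Every point of $E_\rho$ lies in infinitely many of the sets $\{e_j>2^{-j\rho'}\}$. By lemma A.3(i), $e_j$ is at least a constant times $2^{-j\rho'}$ on every dyadic cube of side $2^{-j}$ that meets this set. By (8), the number of such cubes is $\lesssim2^{j(d-2r+2\rho')}$.

For any $b>\max(d-2r+2\rho',0)$, the $b$th powers of the diameters of all these cubes thus have a finite sum. Hence $E_\rho$ has $b$–dimensional Hausdorff measure zero. Letting $\rho'\downarrow\rho$ gives the dimension bound.

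The definition of $\delta$ implies

$$\alpha_n^\rho\,\delta\lesssim\sum_j2^{-\min(\rho,N-\rho)|j-J|}\,2^{j\rho}e_j(\theta_0).\tag{14}$$

If $\theta_0\notin E_\rho$ then the right hand side tends to zero. By (5), $\alpha_n^{-\rho}=O(\sqrt{\alpha_n/n})$. So for interior $\theta_0\notin E_\rho$, (9) holds for large $n$ with $\delta=o(\sqrt{\alpha_n/n})$. Apply lemma B.5. □

*Proof of Theorem 2.* Choose $n_1<n_2<\cdots$ with $\epsilon_{n_l}\le16^{-l}/3$, and let $h_l=n_l^{-1/(2r+1)}$. Draw independent arrays $\xi^{(1)},\xi^{(2)},\dots$ as in appendix D, and set

$$-\log\sigma=\sum_{l\ge1}2^{-l}\Lambda_{h_l,\xi^{(l)}}.$$

Then $|\log\sigma|\le1$, so assumptions A–C hold for every realization.

As a function of $a$, $\Lambda_{h,\xi}$ is supported in a fixed interval, and its derivative of order $\nu$ is $O(h^{s-\nu})$. By interpolation its $H^s$ norm is bounded, uniformly in $h$, $\xi$, and $z$. The same is therefore true of $\log\sigma$. On a bounded interval, products and compositions with smooth functions preserve bounded subsets of $H^s\cap L^\infty$ (Bahouri, Chemin, and Danchin, 2011, section 2.8). Since $m=2\Phi\{(z^\top\vartheta-a)/\sigma\}-1$ and $f$ is constant on $\mathscr A$, assumption D holds.

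Let $p_l(\theta_0,\sigma)$ be the probability in the theorem at $n=n_l$. Condition on all arrays other than $\xi^{(l)}$, and apply lemma D.1 with $A=2^{-l}$ and $M=4^l$. This gives

$$\mathbb E\int_\Theta p_l(\theta_0,\sigma)\,d\theta_0\lesssim2^{-l},$$

where the expectation is over $\sigma$. Thus $\int_\Theta\sum_lp_l(\theta_0,\sigma)\,d\theta_0$ is finite for almost every $\sigma$. For any such $\sigma$, $p_l(\theta_0,\sigma)\to0$ for almost every $\theta_0$. □

*Proof of Theorem 3.* Take $D=\Theta$. For $A>1$, let $\Theta_{P,A}$ be the set of points of $\Theta$ that are at distance at least $1/A$ from the boundary and satisfy $\sup_j2^{j\rho}e_j\le A$. By (8) and Chebyshev's inequality, its complement in $\Theta$ has measure $\lesssim1/A$.

Consider any sequence of models $P_n\in\mathscr P$ and points $\theta_{0n}\in\Theta_{P_n,A}$. By (14), $\delta\lesssim A\alpha_n^{-\rho}$, so (9) holds. Under the condition of part (ii), moreover, $\delta=o(\sqrt{\alpha_n/n})$. By lemma B.5, the respective integrands tend to zero along the sequence.

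Since the sequence was arbitrary, they tend to zero uniformly over $P\in\mathscr P$ and $\theta_0\in\Theta_{P,A}$. The integrands are bounded by one, so the result follows by letting $A\to\infty$. □

*Proof of Theorem 4.* We have $n\,\mathbb E\|\chi\tilde L-q(\theta_0,\cdot)\|_2^2\lesssim\log n$. By Markov's inequality, the event

$$\max_{\rho\in\mathscr R}\|\chi\tilde L-q(\theta_0,\cdot)\|_{\rho,n}\le\tfrac12\log n\tag{15}$$

has probability $1-O(1/\log n)$, uniformly in $P$ and $\theta_0$.

By lemma A.2, $\|q(\theta_0,\cdot)\|_{\rho,n}\lesssim1$ for $\rho\le r$. So for large $n$, (15) implies that every $\rho\in\mathscr R$ with $\rho\le r$ passes the test defining $\hat\rho$. There is at least one such $\rho$. It follows that $\hat\rho$ is at least as large as each of them, and that (12) holds with $\hat\rho$ in place of $\rho$.

Remove from $\Theta$ the union over $\mathscr R$ of the exceptional sets of lemma C.1, which has measure $o(1)$ uniformly in $P$. For the remaining $\theta_0$, condition on a pilot sample satisfying (15). Then $\hat\rho$ is one of finitely many constants, and the distribution of the main sample is unchanged. Condition (5) holds for $\hat\rho$ by (6). By lemma C.1, (9) holds with $\delta=o(\sqrt{\alpha_n/n})$.

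Lemma B.5 therefore applies along every sequence of such models, parameter values, and pilot samples, after passing to subsequences on which $\hat\rho$ is constant. This proves (i). Part (ii) follows from the same lemma, because $\hat\rho\ge\rho$ implies

$$\sqrt{\alpha_n/n}=n^{\epsilon/2-\hat\rho/(2\hat\rho+1)}\le n^{\epsilon/2-\rho/(2\rho+1)}.\qquad\square$$
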